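# Gaussian Donor–Cell Hierarchies Are Identifiable from Unknown, Non-Injective Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell studies sample many cells from each donor, and hierarchical models describe them by a donor state with cell states scattered around it. These states are interpretable only if the data determine them. For the scPACE hierarchy, this is known up to a common sign when donors and cells both carry affine Gaussian phenotypes with known noise variances. We obtain the same conclusion for unknown observation kernels. The donor phenotype may be arbitrary or absent, provided that distinct donor states give distinct cell distributions and donors can be arbitrarily large. Under completeness, three cells per donor suffice, and two do not. At the cell level, the counts may be any nonconstant kernel, and the phenotype may be ordinal or have an unknown, non-monotone link and unknown noise. The proofs rest on two rigidity properties of Gaussian smoothing.

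## 1 Introduction

Grouped biological data vary at two levels. Donors differ in age or disease burden, and the cells of one donor differ in how far they have progressed. The scPACE model (Anonymous, 2026) represents these levels by two scalar states joined by a Gaussian bridge. Theorem 1 of that paper identifies the hierarchy up to a common reflection by deconvolving a donor phenotype and a cell phenotype.

That argument has three costs. First, both noise distributions must be known. Second, both phenotypes must be affine in their states, which excludes stages, counts and saturating scores; monotone links are left there as future work. Third, a donor phenotype must be available.

We show that the bridge itself can replace this knowledge. Our theorem has three main parts.

- **Donor level.** With an affine donor phenotype whose noise law is unknown, two cells per donor suffice, and one suffices if cell-type composition varies. With an arbitrary donor phenotype, or none, three cells suffice under completeness. Arbitrarily large donors suffice when the cell distribution merely separates donor states.
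- **Exact ambiguity.** For any aperiodic cell phenotype, the only possible ambiguity besides the sign is a transfer of variance from the bridge to the observation kernels. We characterize when it occurs.
- **Cell level.** We rule out this transfer for every nonconstant count kernel and a large class of phenotype kernels, including non-injective and finite-valued ones.

The scPACE theorem is a special case. Section 4 shows that the numbers of cells cannot be lowered.

## 2 Related Work

**Nonparametric measurement-error arguments usually invert an observation operator.** Hu & Schennach (2008) assume injective operators and a location normalization, and Hu (2025) relaxes injectivity for linear measurements. Given the donor state, the bridge is a Berkson error model, so the closest cell-level result is Schennach (2013). She allows an unknown bridge law but requires an observed upper-level variable, additive noise in both outcomes, and two one-to-one links. We keep the Gaussian bridge and remove these three requirements.

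**Identifiable representation learning restricts the decoder or the posterior.** Khemakhem et al. (2020) use auxiliary variables and an injective decoder, while Kivva et al. (2022) use piecewise affine decoders. Sahani (2026) obtains affine identifiability from three views whose recognition distributions lie in a finite-dimensional exponential family and whose recognition maps are open. Our observation kernels need have none of these forms.

**Repeated observations can substitute for knowledge of the observation model.** This is well understood for finite mixtures (Allman et al., 2009; Vandermeulen & Scott, 2019). Our passage from three cells to all moments adapts the whitening and joint diagonalization of Anandkumar et al. (2014) and Bonhomme et al. (2016). For continuous traits, Douglas (2001) and He (2024) prove asymptotic identifiability of monotone response curves. Cui & Xu (2026) study a specified response function with an unknown latent law. Our donor-level result needs neither monotonicity nor a specified response function.

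## 3 Identifiability with Unknown Observation Channels

### 3.1 Generative family and observation design

A *channel* is a Markov kernel into a standard Borel space. Channels on $\mathbb R$ are identified when they agree almost everywhere. A donor has a state $T\sim\gamma=\mathcal N(0,1)$ and a phenotype $Y^D\sim Q(\cdot\mid T)$. Given $T=t$, the cells are independent of one another and of $Y^D$. A cell in batch $b$ has type $C\in\{1,\dots,q\}$, state $S$, counts $X$ and phenotype $Y$, where

$$
\begin{aligned}
&\Pr(C=k\mid t)=\pi_k(t)=e^{\alpha_k+\beta_kt}/Z(t),\qquad Z(t)=\textstyle\sum_j e^{\alpha_j+\beta_jt},\\
&S\mid t,k\sim\mathcal N(t+m_k,v_k),\qquad (X,Y)\mid s,t,k\sim K_{k,b}(\cdot\mid s)\otimes L(\cdot\mid s).
\end{aligned}
$$

We require $v_k>0$ and use the gauge $\alpha_1=\beta_1=m_1=0$. The whole parameter $\theta=(\alpha,\beta,m,v,Q,K,L)$ is unknown. The scPACE family takes $Q$ and $L$ affine Gaussian with known variances. A constant channel represents an absent measurement.

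Only one cell per donor needs a full record $O^b=(C,X,Y)$. Every other cell contributes a *reference record* $W=w(C,X,Y)$ for a fixed measurable map $w$, for example its counts alone. Reference cells come from one batch $b_0$, which is no restriction if $w$ ignores $X$. The data with $N$ cells are the laws of

$$(Y^D,O^b,W_2,\dots,W_N)\quad\text{for every batch }b.$$

The value $N=\infty$ means every finite $N$. Taking $b=b_0$ and $W_1=w(O^{b_0})$ gives the law of $N$ reference records.

Let $\phi_h$ be the $\mathcal N(0,h)$ density, and put $P_hf=f*\phi_h$ and $P_0f=f$. The operator $P_h$ is injective on $L^\infty$ and fixes constants. For bounded $f$ and $h>0$, the function $P_hf$ is entire, with

$$
P_hf(x+iy)=e^{y^2/2h}\int f(x+s)e^{iys/h}\phi_h(s)\,ds,\qquad |P_hf(x+iy)|\le\|f\|_\infty e^{y^2/2h}.\tag{1}
$$

Write $M^b_t$ and $R_t$ for the laws of $O^b$ and $W$ given $T=t$. For $f=K_{k,b}(A\mid\cdot)$ and $g=L(B\mid\cdot)$,

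$$
M_t^b(\{k\}\times A\times B)=\pi_k(t)\,P_{v_k}(fg)(t+m_k).\tag{2}
$$

For bounded real measurable $\xi$, let $F_\xi(t)=\int\xi\,dR_t$. It has the form $\sum_k\pi_k(t)P_{v_k}f_k(t+m_k)$ with bounded $f_k$. Hence $F_\xi$ is real analytic on $\mathbb R$, and $ZF_\xi$ is entire of finite order.

### 3.2 Observational equivalence and assumptions

Two parameters are *observationally equivalent* if they give the same data laws. We call a channel $J$ *complete* if $\mu\mapsto\int J(\cdot\mid s)\mu(ds)$ is injective on finite signed measures. We call $Q$ *additive* if $Y^D=aT+\eta$, where $a\ne0$ and $\eta$ is independent noise with an arbitrary unknown law.

**Assumption 1** (Donor-level conditions)**.** The compared parameters satisfy the same row below and, in (D1), the same alternative.

| | Cells | Donor channel | Further condition |
|---|---|---|---|
| (D1) | $N=1$ | additive | $\beta\neq0$, or $\operatorname{Var}\eta$ is finite and known |
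| (D2) | $N=2$ | additive | $t\mapsto R_t$ is nonconstant |
| (D3) | $N=3$ | arbitrary | $R$ is complete |
| (D4) | $N=\infty$ | arbitrary | $t\mapsto R_t$ is one-to-one |

For a channel $J$ on $\mathbb R$, let $V_J$ be the weak-\* closed complex span in $L^\infty$ of the functions $J(B\mid\cdot)$. It contains the constants and the conditional mean of every bounded statistic. Define

$$
\rho_{J,h}(\omega)=\sup\Big\{\Big|\int g(s)e^{i\omega s}\phi_h(s)\,ds\Big|:\ g\in V_J,\ \|g\|_\infty\le1\Big\}.
$$

We call $J$ *sharp* if

$$\int\frac{\log\rho_{J,h}(\omega)}{1+\omega^2}\,d\omega>-\infty\quad\text{for every }h>0.$$

Two channels $J_1,J_2$ are *jointly tame* if $V_{J_1}$ and $V_{J_2}$ each contain a nonconstant real function that is monotone on a common half-line.

**Assumption 2** (Cell-level conditions)**.**

- **(C1)** $L$ is aperiodic: no $p\ne0$ satisfies $L(\cdot\mid s+p)=L(\cdot\mid s)$ for almost every $s$.
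- **(C2)** For some $(k,b)$, the channel $K_{k,b}$ is nonconstant, and either one of $K_{k,b},L$ is sharp or the two are jointly tame.

Joint tameness covers a logistic or probit phenotype together with one bounded count statistic whose mean is nonconstant and eventually monotone. Sharpness of $L$ asks nothing of the counts beyond nonconstancy, and it is much weaker than completeness.

**Proposition 1** (Sharp channels)**.** *A channel $J$ is sharp in either of these cases.*

*(a) $V_J$ contains a nonzero function that vanishes on a half-line.*

*(b) $J(\cdot\mid s)=J_0(\cdot\mid\ell(s))$, where $J_0$ is complete and the Borel link $\ell$, with values in a standard Borel space, is one-to-one on some Borel set $E$ of positive measure.*

*Proof.* (a) A nonzero $L^2$ function $u$ vanishing on a half-line satisfies $\int|\log|\widehat u(\omega)||\,(1+\omega^2)^{-1}d\omega<\infty$ (Paley & Wiener, 1934, Theorem XII). Apply this to $u=g\phi_h$, where $g$ is the given function.

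(b) If $u\in L^1$ annihilates $V_J$, completeness of $J_0$ shows that the image of $u(s)\,ds$ under $\ell$ is zero. By Hahn–Banach, $V_J$ therefore contains every bounded Borel function of $\ell$.

Let $S\sim\mathcal N(0,h)$, and let $S'$ be a conditionally independent copy given $\ell(S)$. Choosing $g(S)=\overline{\mathbb E[e^{i\omega S}\mid\ell(S)]}$ gives

$$
\rho_{J,h}(\omega)\ge r(\omega):=\mathbb E\big|\mathbb E[e^{i\omega S}\mid\ell(S)]\big|^2=\mathbb Ee^{i\omega(S-S')}.
$$

Moreover, $p:=\Pr(S=S')\ge\Pr(S,S'\in E)\ge\Pr(S\in E)^2>0$. As in Wiener's lemma, dominated convergence shows that the mean of $r$ over $[c-n,c+n]$ tends to $p$ as $n\to\infty$, uniformly in $c$.

The function $r$ is entire and bounded on horizontal strips. Its real translates thus form a normal family, and no limit of them vanishes identically. Along any convergent sequence of translates, $\int_0^1\log r(c_n+\omega)\,d\omega$ is bounded below. Indeed, by Hurwitz's theorem, near $[0,1]$ these translates eventually factor into monic polynomials of fixed degree with bounded roots and functions uniformly bounded away from zero. Hence $\inf_c\int_c^{c+1}\log r>-\infty$. Since $\log r\le0$, sharpness follows. □

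Case (a) includes binary or ordinal phenotypes obtained from unknown thresholds, with any misclassification that leaves the channel nonconstant. Case (b) includes all complete channels. It also includes $Y=\ell(S)+\eta$ whenever $\ell$ is nonconstant and locally Lipschitz and the zero set of the characteristic function of $\eta$ has empty interior. To find $E$, note that the positive-measure set $\{\ell'\ne0\}$ is covered by the closed sets

$$E_n=\{s:|\ell(s')-\ell(s)|\ge|s'-s|/n\ \text{ whenever }|s'-s|<1/n\},$$

and $\ell$ is one-to-one on each sufficiently short piece of $E_n$.

### 3.3 Reflection and variance transfer

Put $\theta^{+}=\theta$. The reflection $\theta^-$ negates $\beta$, $m$ and the argument of every channel. For $0\le h<\min_kv_k$, the *$h$-transfer* of $\theta$ replaces $(v_k,K_{k,b},L)$ by $(v_k-h,P_hK_{k,b},P_hL)$, where $P_h$ acts on the state argument.

**Proposition 2** (Symmetries)**.** *For every $N$, the reflection $\theta^-$ is observationally equivalent to $\theta$. So is the $h$-transfer, provided that*

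$$
P_h(fg)=P_hf\cdot P_hg\qquad\text{for all } f=K_{k,b}(A\mid\cdot),\ g=L(B\mid\cdot).\tag{3}
$$

*Proof.* As observed for scPACE, the reflection is the change of variables $(T,S)\mapsto(-T,-S)$. The transfer replaces $P_{v_k}(fg)$ in (2) by $P_{v_k-h}(P_hf\cdot P_hg)$, and these agree under (3). □

### 3.4 Three lemmas on Gaussian smoothing

The first lemma recovers the donor coordinate from the distribution of a curve. Its last step uses the idea, going back to Pólya (1926), that compositions of transcendental functions tend to have infinite order.

**Lemma 1** (Rigidity of Gaussian curves)**.** *Let $F,G:\mathbb R\to\mathbb R^{\mathbb N}$ be one-to-one. Suppose each coordinate is real analytic on $\mathbb R$ and is a quotient of entire functions of finite order. If $F(T)$ and $G(T)$ have the same law for $T\sim\gamma$, then $G(t)=F(\varepsilon t)$ for all $t$ and some $\varepsilon\in\{-1,1\}$.*

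*Proof.* Let $\Phi$ be the standard normal distribution function, and put $f=F\circ\Phi^{-1}$ and $g=G\circ\Phi^{-1}$. These maps send Lebesgue measure on $(0,1)$ to the same law. Let

$$\Sigma=\{(u,u')\in(0,1)^2:f(u)=g(u')\}.$$

Both coordinate projections are one-to-one on $\Sigma$. The first has an image of full measure, because $g((0,1))$ is $\sigma$-compact and carries the common law. Fix $j$ with $f_j$ nonconstant. Then $g_j$ is also nonconstant.

*The set $\Sigma$ consists essentially of chords.* All but countably many points $(u_0,u_0')$ of $\Sigma$ are non-isolated and satisfy $f_j'(u_0)g_j'(u_0')\ne0$. Near such a point, $\Sigma$ lies in the graph of the local analytic diffeomorphism $\psi=g_j^{-1}\circ f_j$. The identity theorem, applied to each coordinate, gives $f=g\circ\psi$ on an interval around $u_0$.

For a compact subinterval $I$, the preimages of $f(I)$ under $f$ and $g$ are $I$ and $\psi(I)$, so these have equal length. Hence $\psi(u)=\pm u+c$. By analyticity, $f=g\circ\psi$ on all of $(0,1)\cap\psi^{-1}(0,1)$. Call the corresponding segment of $\Sigma$ a *chord*.

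Distinct chords have disjoint projections on each axis, by injectivity. Each projection is an interval with an endpoint at $0$ or $1$. There are therefore at most two chords, and their first projections cover $(0,1)$ up to a null set. A single chord must be a diagonal, which gives the conclusion.

*Two chords produce a periodic function.* Suppose the first projections are $(0,d)$ and $(d,1)$. After reflecting $G$ if necessary, the first chord is $u'=u+1-d$. The second is $u'=u-d$ or $u'=d+1-u$, and disjointness on the second axis forces $u'=u-d$. Thus the formulas

$$H(u)=f_j(u)\ \text{ on }(0,1),\qquad H(u)=g_j(u-d)\ \text{ on }(d,d+1)$$

consistently define a real analytic function of period one on $\mathbb R$. It extends holomorphically and periodically to a strip $|\operatorname{Im}u|<2\delta$.

*Periodicity contradicts finite order.* The classical asymptotic $\Phi(-z)=1-\Phi(z)\sim\phi_1(z)/z$ holds uniformly as $z\to\infty$ with $\operatorname{Re}z\ge0$. Since $\phi_1$ has no zeros, there is $c_0>0$ such that

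$$
|\phi_1(z)|\ge c_0(1+|z|)\min\{|\Phi(z)|,|1-\Phi(z)|\}\qquad(z\in\mathbb C).
$$

Let $u(\tau)$ be the unit-speed path that runs from $1/2$ to $1/2+i\delta$ and then horizontally to the right. Its distance from $\{0,1\}$ is at least $c_1(1+\tau)$ for some $c_1>0$. Solve $\dot z=\dot u/\phi_1(z)$ with $z(0)=0$, so that $\Phi(z(\tau))=u(\tau)$. Then

$$(1+|z|)\,|\dot z|\le\frac1{c_0c_1(1+\tau)}.$$

The solution therefore exists for all $\tau$, and $|z(\tau)|^2\le 2(c_0c_1)^{-1}\log(1+\tau)$.

Write $F_j=E_1/E_2$ with $E_1,E_2$ entire of finite order. The identity $E_1=E_2\cdot(H\circ\Phi)$ continues analytically along $z(\tau)$. Put $\kappa=H(1/2+i\delta)$. The function $E_1-\kappa E_2$ is not identically zero, since $F_j$ is nonconstant, and it vanishes at the distinct points $z(\delta+n)$, $n\ge0$. It thus has $n$ zeros in a disc of radius $O(\sqrt{\log n})$. Jensen's formula rules this out for a function of finite order. □

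The next lemma is a variant of Hardy's (1933) uncertainty principle, proved by the same classical method. We use two standard facts (Levin, 1996). The first is the Phragmén–Lindelöf principle: in a sector of opening less than $\pi/2$, a subharmonic function bounded above by a multiple of $1+|z|^2$ obeys any constant upper bound that holds on the sides. The second is that an entire function of exponential type zero that is bounded on $\mathbb R$ is constant.

**Lemma 2** (A logarithmic Hardy principle)**.** *Let $F$ be entire with $|F(x+iy)|\le e^{\kappa y^2}$ for some $\kappa>0$. If $\int\log^+|F(iy)|\,(1+y^2)^{-1}dy<\infty$, then $F$ is constant.*

*Proof.* Put $\mu(s)=\log^+|F(is)|$, so $\mu(0)=0$. On the first quadrant define

$$
p(z)=\frac1\pi\int_0^\infty\frac{\operatorname{Im}(z^2)}{|z^2+s^2|^2}\,\mu(s)\,2s\,ds .
$$

This is a Poisson integral in the variable $z^2$. It is nonnegative and harmonic, with continuous boundary values $0$ on the real axis and $\mu$ on the imaginary axis.

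For $\delta>0$, the subharmonic function $\log|F|-p-\delta xy$ is nonpositive on the imaginary axis and throughout the sector $0\le y\le\delta x/\kappa$. The rest of the quadrant has opening less than $\pi/2$, so the function is nonpositive there too. Letting $\delta\downarrow0$ gives $\log|F|\le p$.

For $z=re^{i\pi/3}$ we have $|z^2+s^2|^2\ge(r^4+s^4)/2$, and so

$$
\frac{p(z)}r\le\frac4\pi\int_0^\infty\frac{rs(1+s^2)}{r^4+s^4}\cdot\frac{\mu(s)}{1+s^2}\,ds\longrightarrow0\qquad(r\to\infty).
$$

Here dominated convergence applies because the first fraction is at most $2$ for $r\ge1$. The other quadrants are treated identically. Thus $\log^+|F|=o(r)$ on the six rays $\arg z\in(\pi/3)\mathbb Z$.

In each sector between consecutive rays, with bisector angle $\vartheta$, apply Phragmén–Lindelöf to $F(z)\exp(-\delta e^{-i\vartheta}z)$. This gives $|F(z)|\le C_\delta e^{\delta|z|}$ for every $\delta>0$. Since $F$ is bounded on $\mathbb R$, it is constant. □

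**Lemma 3** (Smoothing creates dependence)**.** *Under (C2), identity (3) fails for every $h>0$.*

*Proof.* Suppose (3) holds, and let $J_1,J_2$ be the two channels in (C2). In this lemma, as throughout its use with (C1), both channels are taken to be nonconstant. At each real point, both sides of (3) are separately weak-\* continuous. The identity therefore extends to $f\in V_{J_1}$ and $g\in V_{J_2}$, and then analytically to $\mathbb C$.

Suppose first that one channel, say $J_2$, is sharp. Choose a nonconstant $f=J_1(A\mid\cdot)$ and put $F=P_hf$. By (1), the identity at $ih\omega$ reads

$$
F(ih\omega)\int g(s)e^{i\omega s}\phi_h(s)\,ds=\int f(s)g(s)e^{i\omega s}\phi_h(s)\,ds .
$$

Taking the supremum over $\|g\|_\infty\le1$ gives $|F(ih\omega)|\,\rho_{J_2,h}(\omega)\le1$. By (1) and Lemma 2, $F$ is constant. Then $f$ is constant, a contradiction.

Suppose next that the channels are jointly tame. By symmetry, take nonconstant real $f,g$ that are monotone on $[c,\infty)$. If either is eventually constant, its channel is sharp by Proposition 1(a), and the first case applies. Otherwise, change signs so that both are nondecreasing there. We localize Chebyshev's covariance argument.

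Let $\Delta(s,s')=(f(s)-f(s'))(g(s)-g(s'))$. It is nonnegative when $s,s'\ge c$. There are also $c'$ and $\delta>0$ such that $\Delta\ge\delta$ when $s\ge c'$ and $s'\in[c+1,c+2]$. For independent $S,S'\sim\mathcal N(t,h)$, identity (3) gives

$$
0=\mathbb E\Delta(S,S')\ge\delta\Pr(S\ge c')\Pr(c+1\le S'\le c+2)-8\|f\|_\infty\|g\|_\infty\Pr(S<c).
$$

As $t\to\infty$, we have $\Pr(S\ge c')\to1$ and $\Pr(S<c)=o(\Pr(c+1\le S'\le c+2))$. The right side is eventually positive, a contradiction. □

### 3.5 Identifiability theorem

**Theorem 1** (Identifiability with unknown channels)**.** *Let $\theta$ and $\widetilde\theta$ be observationally equivalent under Assumption 1, labeled so that $h:=v_1-\widetilde v_1\ge0$. There is a single $\varepsilon\in\{-1,1\}$ for which the following hold.*

*(i) We have $\widetilde Q(\cdot\mid t)=Q(\cdot\mid\varepsilon t)$ for almost every $t$, and $\widetilde M^b_t=M^b_{\varepsilon t}$ for all $t$ and $b$. In particular, $\widetilde\alpha=\alpha$ and $\widetilde\beta=\varepsilon\beta$.*

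*(ii) If $\theta$ satisfies (C1), then $\widetilde\theta$ is the $h$-transfer of $\theta^\varepsilon$, and (3) holds.*

*(iii) If $\theta$ satisfies (C1) and (C2), then $\widetilde\theta=\theta^\varepsilon$. That is, in addition to (i),*

$$
\widetilde m_k=\varepsilon m_k,\quad\widetilde v_k=v_k,\quad\widetilde K_{k,b}(\cdot\mid s)=K_{k,b}(\cdot\mid\varepsilon s),\quad\widetilde L(\cdot\mid s)=L(\cdot\mid\varepsilon s)
$$

*for almost every $s$. The joint laws of all latent and observed variables then agree up to the common reflection of $T$ and the cell states.*

*(iv) Without (C2), a parameter with aperiodic $L$ and some nonconstant count kernel has at most countably many equivalent parameters under Assumption 1.*

*Proof.*

**Step 1: additive donor phenotypes.** Assume (D1) or (D2). Let $\xi$ be a bounded function of the record of one cell, and put $\Gamma(t)=\mathbb E[\xi\mid T=t]$. By independence and (1),

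$$
\mathbb E[\xi e^{i\omega Y^D}]=(P_1\Gamma)(ia\omega)\,\mathbb Ee^{i\omega Y^D}.
$$

The last factor is nonzero near $\omega=0$. The identity theorem gives $P_1\widetilde\Gamma(z)=P_1\Gamma(\lambda z)$, where $\lambda=a/\widetilde a$. Statement (i) is symmetric in the two parameters, so in this step we may assume $|\lambda|\le1$.

Define $U_\lambda\Gamma(t)=(P_{1-\lambda^2}\Gamma)(\lambda t)$. Then $P_1(U_\lambda\Gamma)(z)=P_1\Gamma(\lambda z)$, and hence

$$\widetilde\Gamma=U_\lambda\Gamma.\tag{4}$$

We claim that $|\lambda|=1$. If $\operatorname{Var}\eta$ is known, this follows from $a^2=\operatorname{Var}Y^D-\operatorname{Var}\eta$. In the other two cases, suppose that $|\lambda|<1$.

- If $\widetilde\beta\ne0$, take $\xi=\mathbf 1\{C=1\}$. By (4), $1/\widetilde Z$ is entire. Hadamard's factorization gives $\widetilde Z(z)=e^{c+dz}$. This is impossible, because $\widetilde Z$ contains two distinct exponents with positive coefficients.
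- Under (D2), choose $F_\xi$ nonconstant. The observable moment $\mathbb E[\xi(W_1)\xi(W_2)]$ gives $\|\widetilde F_\xi\|_{L^2(\gamma)}=\|F_\xi\|_{L^2(\gamma)}$. But the strict Jensen inequality gives $\|U_\lambda F_\xi\|_{L^2(\gamma)}<\|F_\xi\|_{L^2(\gamma)}$, contradicting (4).

With $\varepsilon=\lambda$, equation (4) yields $\widetilde M_t^b=M^b_{\varepsilon t}$ for every $b$. Also $\widetilde a=\varepsilon a$, and dividing the characteristic function of $Y^D$ by $e^{-a^2\omega^2/2}$ identifies the law of $\eta$. This gives the relation for $Q$.

**Step 2: arbitrary donor phenotypes.** Under (D4), the laws of the reference records give

$$
\int\prod_{j=1}^nF_{\xi_j}\,d\gamma=\int\prod_{j=1}^n\widetilde F_{\xi_j}\,d\gamma\tag{5}
$$

for every $n$. Under (D3), they give (5) for $n\le3$, and we extend it as follows.

Completeness makes each of the linear spaces $\{F_\xi\}$ and $\{\widetilde F_\xi\}$ dense in $L^2(\gamma)$. By the case $n=2$, the map $F_\xi\mapsto\widetilde F_\xi$ is well defined and extends to a surjective isometry $U$ with $U1=1$. By the case $n=3$ and density,

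$$U(F_\xi u)=\widetilde F_\xi\,Uu\qquad\text{for all }u\in L^2(\gamma).$$

Iterating from $u=1$ and pairing with $1$ proves (5) for every $n$.

In both cases, let $\xi_1,\xi_2,\dots$ be the indicators of a countable generating algebra. The maps $F=(F_{\xi_j})_j$ and $\widetilde F=(\widetilde F_{\xi_j})_j$ into $[0,1]^{\mathbb N}$ are one-to-one. By (5), $F(T)$ and $\widetilde F(T)$ have the same law. Lemma 1 gives $\widetilde R_t=R_{\varepsilon t}$.

Now let $\Gamma$ be the conditional mean, given $T$, of a bounded function of $Y^D$ or of $O^b$. Put $D(t)=\widetilde\Gamma(t)-\Gamma(\varepsilon t)$. Joint moments with the reference records show that $D$ is orthogonal in $L^2(\gamma)$ to every product of at most $N-1$ functions $\widetilde F_\xi$.

Under (D3), density gives $D=0$. Under (D4), the image of $D\,d\gamma$ under $\widetilde F$ has all moments zero, so it vanishes. Since $\widetilde F$ is a continuous injection, again $D=0$. Countable generation gives the asserted equalities of kernels almost everywhere, and continuity in (2) extends the equality for $M^b$ to every $t$.

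In all four cases the type marginal gives $\widetilde\pi(t)=\pi(\varepsilon t)$. Log odds against type $1$ complete the proof of (i).

**Step 3: the bridge.** Replace $\theta$ by $\theta^\varepsilon$. This does not affect (C1), (C2) or (3). Equation (2) now gives

$$
P_{v_k}(fg)(t+m_k)=P_{\widetilde v_k}(\widetilde f\widetilde g)(t+\widetilde m_k)\tag{6}
$$

for $f=K_{k,b}(A\mid\cdot)$, $g=L(B\mid\cdot)$ and their counterparts under $\widetilde\theta$.

Take $A$ to be the whole space. For $k=1$ we obtain $\widetilde L=P_hL$. In particular, $L$ and $\widetilde L$ have the same periods. For general $k$ we obtain

$$P_{v_k}g(t+m_k)=P_{\widetilde v_k+h}g(t+\widetilde m_k).$$

Thus the tempered distribution $\widehat g$ is annihilated by

$$e^{im_k\omega-v_k\omega^2/2}-e^{i\widetilde m_k\omega-(\widetilde v_k+h)\omega^2/2}.$$

If $v_k\ne\widetilde v_k+h$, this function vanishes only at $0$. Every $g$ is then a bounded polynomial, hence constant, contrary to (C1). So $\widetilde v_k=v_k-h$.

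Injectivity of $P_{v_k}$ next gives $g(\cdot+m_k)=g(\cdot+\widetilde m_k)$ for every $B$, and (C1) yields $\widetilde m_k=m_k$. Taking $B$ to be the whole space in (6) gives $\widetilde f=P_hf$. Finally, cancelling $P_{\widetilde v_k}$ in (6) gives (3). This proves (ii).

**Step 4: no variance is transferred.** By (C1), $L$ is nonconstant. Under (C2), Lemma 3 and identity (3) therefore force $h=0$, so $\widetilde\theta=\theta^\varepsilon$. The states have densities, so almost-everywhere equality of the channels gives equality of the joint laws. This proves (iii).

**Step 5: countability without (C2).** Reflect each equivalent parameter so that (i) holds with $\varepsilon=1$. Choose $k,b,A,B$ with $f$ and $g$ nonconstant. By Step 3, all these parameters satisfy (C1), and two of them with the same $v_k$ coincide.

Let $F(t)$, $G(t)$ and $H(t)$ be the probabilities of $\{X\in A\}$, $\{Y\in B\}$ and their intersection, given $T=t$ and $C=k$. These functions are common to all the parameters. For the Hermite polynomials $\mathrm{He}_j$ and $\zeta\sim\gamma$, differentiating the Gaussian density gives

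$$\mathbb E[f(t+m_k+\sqrt{v_k}\,\zeta)\,\mathrm{He}_j(\zeta)]=v_k^{j/2}F^{(j)}(t).$$

Parseval's identity therefore yields the absolutely convergent expansion

$$
H(t)=\sum_{j\ge0}\frac{v_k^j}{j!}F^{(j)}(t)G^{(j)}(t).
$$

Since $F$ and $G$ are analytic and nonconstant, we can fix $t$ with $F'(t)G'(t)\ne0$. The right side is then a nonconstant power series in $v_k$ with positive radius of convergence. It takes the value $H(t)$ at no more than countably many positive points. This proves (iv). □

**Corollary 1.** *Theorem 1 of Anonymous (2026) holds. Moreover, in each family below, a parameter is identifiable up to sign if and only if some count kernel is nonconstant.*

*(a) The scPACE phenotype channels with nonzero slopes and both noise variances unknown, with $N=2$ and $W=Y$, or with $N=1$ and $\beta\ne0$.*

*(b) An arbitrary donor channel and an arbitrary complete cell-phenotype channel, with $N=3$ and $W=(C,Y)$.*

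*Proof.* The original hypotheses give (D1) and (C1). If the cell phenotype has slope $a_C$ and noise variance $\tau_C^2$, its $h$-transfer has noise variance $\tau_C^2+a_C^2h$. Knowing $\tau_C^2$ thus forces $h=0$ in (ii).

Family (a) satisfies (D2) or (D1). In family (b), if $\int R_t\,\mu(dt)=0$, completeness of $L$ gives $(\pi_1\mu)*\phi_{v_1}=0$. Hence $\mu=0$, and (D3) holds.

In both families $L$ is complete, hence sharp and aperiodic. Transfers preserve constancy and nonconstancy of count kernels, so (ii) and (iii) give sufficiency. If every count kernel is constant, then (3) holds for all $h$. The transfers stay in the family, and Proposition 2 gives necessity. □

Family (b) includes unknown strictly monotone links with Gaussian noise of unknown variance. This settles the extension to monotone links proposed by Anonymous (2026), whenever the counts depend on the cell state.

## 4 Ablation of the Assumptions

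Each example below violates Theorem 1(i) after one condition is weakened. All use one type and one batch, with bridge variance $v$. The last three have no phenotypes and take $W=X$.

**One cell is not enough in (D2).** Let $\eta$ be nondegenerate Gaussian. For $c\ne1$ near $1$, keep its mean and put

$$\widetilde a=ca,\qquad\operatorname{Var}\widetilde\eta=\operatorname{Var}\eta+(1-c^2)a^2,\qquad\widetilde v=c^2(1+v)-1.$$

The pair $(\widetilde Y^D,\widetilde S)$ has the law of $(Y^D,cS)$. Evaluating both cell channels at $s/c$ reproduces the one-cell law.

**Two cells are not enough in (D3).** Let $K(\{(j,\pm)\}\mid s)=2^{-j-1}(1\pm f_j(s))$ for $j\ge1$. Here the $f_j$ enumerate $c\cos\omega s$ and $c\sin\omega s$ for $\omega\in\mathbb Q$, with $c>0$ small. Fourier uniqueness makes $R$ complete.

Put $\psi=\sin/\|\sin\|_{L^2(\gamma)}$ and $UF=F-2\langle F,\psi\rangle\psi$. This is an isometry of $L^2(\gamma)$ fixing $1$. The functions

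$$\widetilde f_j=f_j-2e^{v/2}\langle P_vf_j,\psi\rangle\psi$$

are bounded by $1$ for small $c$ and satisfy $P_v\widetilde f_j=UP_vf_j$. They therefore give the same two-cell law.

The new $\widetilde R$ is also complete. An annihilated measure satisfies $\mu=2(\int\psi\,d\mu)\,\psi\gamma$, and integrating $\psi$ shows that $\mu=0$. Finally, $U$ negates $\sin t$ but does not negate $\sin2t$, so neither sign relates the two models.

**No finite number of cells is enough in (D4).** Let $X$ be binary with success probability $f(s)=\sum_{j=1}^{N+1}c_j\mathbf 1\{s>j\}$, where $c_j>0$ and $\sum_jc_j<1$. Then $P_vf$ is strictly increasing. The $N$-cell law depends only on the first $N$ moments of $P_vf(T)$. By invariance of domain, this continuous map from an open subset of $\mathbb R^{N+1}$ to $\mathbb R^N$ is not one-to-one. Two distinct increasing curves are not related by a sign.

**Separation cannot be dropped in (D4).** Take $v=1/2$, and let

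$$f(s)=(2\Phi(\sqrt2s)-1)^+,\qquad\widetilde f(s)=4f(s)-4\Phi(\sqrt2s)+1=1-4\Phi(-\sqrt2|s|).$$

The maximum of two independent standard normals equals $A+|B|$ for independent $A,B\sim\mathcal N(0,1/2)$. Since $f$ is the distribution function of $|B|$, we get $P_{1/2}f=\Phi^2$ and hence $P_{1/2}\widetilde f=(2\Phi-1)^2$. Both $\Phi(T)$ and $|2\Phi(T)-1|$ are uniform. The binary channels with success probabilities $(1+f)/2$ and $(1+\widetilde f)/2$ thus give the same law for every $N$, although one response is strictly increasing and the other is even.

## 5 Discussion and Conclusion

The scPACE hierarchy does not need a calibrated phenotype model to be identifiable. Dependence between cells of one donor fixes the donor coordinate. Dependence between two measurements of one cell fixes how much variance belongs to the bridge. Both measurements must respond to the cell state: if $L$ is constant, or if every count kernel is constant, Proposition 2 gives a continuum of equivalent models.

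**Limitations.** These are population results and give no estimation rates. We retain the Gaussian prior and bridge, the softmax composition, and one labeled cell per donor. The cell phenotype must still be conditionally independent of the counts, so expression-derived scores are not covered.

We have not proved that (C2) can be reduced to nonconstancy of a count kernel. In that generality we obtain only the exact description in (ii) and the countability in (iv). It would suffice to show that no two nonconstant bounded functions satisfy $P_h(fg)=P_hf\cdot P_hg$ for some $h>0$. Boundedness matters, since $e^s$ and $\cos(2\pi s/h)$ satisfy this identity. Related exponential pairs occur for Toeplitz operators on Fock space (Bauer et al., 2015).
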